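# A short proof of the KKT conditions for a robust bi-level problem with concave uncertainty and a fully convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saini, Kailey and Ahmad gave KKT type necessary conditions for a bi-level problem with uncertain upper-level constraints and a fully convex lower level. We derive these conditions from a separation argument and one elementary lemma, which is proved here and serves both levels. We keep their assumptions on the objective, their constraint qualification and their closed cone assumption. Lower-level regularity is needed only at the minimizer, and inner semicompactness of the solution map is not needed. Our main proof assumes that the constraints are concave in the uncertain parameter for all leader decisions near the minimizer. The printed theorem asks for concavity only at feasible decisions. We show that it is false in that form, and that it becomes true if the upper-level constraints have a Slater point.

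**Mathematics Subject Classification.** 90C17, 90C26, 90C46, 49J52.

**Keywords.** Bi-level programming, robust counterpart, convexifactor, optimality conditions, value function.

## Introduction

In a bi-level problem, a leader optimizes subject to the requirement that a follower responds optimally. This requirement can be written as an inequality involving the follower's optimal value. Kohli [10] used that reformulation to obtain necessary conditions in terms of convexifactors, and Gadhi [6] later repaired the argument. For single-level problems with uncertain constraints, non-smooth conditions were given by Lee and Son [11] and by Chen *et al.* [2]. Saini, Kailey and Ahmad [15, Theorem 3.1] joined these two lines of work for the model

$$\min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le 0\ \ (\nu_i\in\Omega_i,\ i\in I),\qquad y\in\Upsilon(x),$$

where $\Upsilon(x)$ is the solution set of a fully convex problem.

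Their proof is the only one known to us. It imports five results:

- a separation lemma [6];
- a rule for finite maxima [2];
- a formula for the subdifferential of a worst-case function [11, Theorem 2.4];
- an inclusion for partial subdifferentials [12, Corollary 3.44];
- an estimate for non-convex marginal functions [13, Theorem 8].

We use none of these. A subgradient of the worst-case constraint and a subgradient of the value function both say that a certain maximum of convex functions is smallest at the reference point. One lemma about such maxima therefore yields both the worst-case scenarios and the lower-level multipliers. No sum rule is used, nor any continuity of the value function or the solution map. The auxiliary lower-level solution appearing in [15] can be taken to be the given one.

The ingredients are classical. Our separation step is that of [6, 10, 15]. The lemma is a case of Valadier's formula [16] (see [7, Section D.4.4], and [3] for extensions), and our proof of it follows maximizers along a ray, in the manner of Danskin [4]. Merging scenarios by concavity is familiar from [8, 11]. Exact formulas for subgradients of convex value functions, which need no semicompactness, are given in [1], and such subgradients are used for bi-level problems in [17]. Our contribution is to reduce the whole theorem to one lemma and to settle its concavity hypothesis.

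That hypothesis needs a correction. In [15], $G_i(x,\cdot)$ is assumed concave only for feasible $x$, and the theorem so stated is false. We prove it when concavity holds for $x$ near the minimizer, which covers the usual assumption of concavity for all $x$. We also prove it under the printed hypothesis when the upper-level constraints have a Slater point.

Section 1 contains the lemma and Section 2 the model. The main proof is in Section 3. Section 4 gives the counterexample and the Slater case, and Sections 5 and 6 conclude.

## 1. Preliminaries

For $P\subseteq\mathbb R^p$, let $\operatorname{conv}P$ be its convex hull and $\operatorname{cone}P$ the convex cone, containing $0$, that it generates. Put $P^-=\{d:\langle a,d\rangle\le0\ \ \forall a\in P\}$. The tangent cone $T(P,z)$ consists of those $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $z+t_kd_k\in P$.

The symbols $\partial,\partial_x,\partial_y$ denote the full and partial subdifferentials of convex analysis. If $(u,v)\in\partial f(x,y)$, then freezing one variable in the subgradient inequality gives $u\in\partial_xf(x,y)$ and $v\in\partial_yf(x,y)$.

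The main proof relies on three textbook facts in $\mathbb R^p$ [14]. A finite convex function is locally Lipschitz and has a subgradient at every point. The convex hull of a compact set is compact. A point outside a closed convex set can be strictly separated from it.

**Definition 1.1** ([5, 9]). A closed set $\partial^*F(z)$ is an *upper semi-regular convexifactor* of $F$ at $z$ if

$$\limsup_{t\downarrow0}\frac{F(z+td)-F(z)}{t}\le\sup_{\eta\in\partial^*F(z)}\langle\eta,d\rangle\qquad\text{for all }d.$$

**Lemma 1.2.** *Let $W$ be a nonempty sequentially compact space, and let $h:\mathbb R^p\times W\to\mathbb R$ be convex in its first variable and continuous in its second. Suppose that $M(z)=\max_{w\in W}h(z,w)$ is nonnegative and that $M(\hat z)=0$. Then*

$$0\in\operatorname{conv}D,\qquad\text{where}\quad D=\bigcup_{w:\ h(\hat z,w)=0}\partial_zh(\hat z,w).$$

*Proof.* Suppose that $z_k\to\hat z$ and

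$$h(z,w_k)\ge\langle\zeta_k,z-z_k\rangle\qquad\text{for all }z\text{ and }k.\tag{1}$$

We claim that $(\zeta_k)$ has a cluster point in $D$. The norms $\|\zeta_k\|\le\max_{\|e\|\le1}M(z_k+e)$ are bounded, since $M$ is finite and convex. Along a subsequence, $(\zeta_k,w_k)\to(\zeta,w)$, and so $h(z,w)\ge\langle\zeta,z-\hat z\rangle$ for all $z$. As $h(\hat z,w)\le0$, this gives $h(\hat z,w)=0$ and $\zeta\in D$.

The claim with $z_k=\hat z$ shows that $D$ is compact. Hence, if $0\notin\operatorname{conv}D$, some $d$ satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in D$. Put $z_k=\hat z+d/k$, choose $w_k$ with $h(z_k,w_k)=M(z_k)\ge0$, and take $\zeta_k\in\partial_zh(z_k,w_k)$. Then (1) holds, and at $z=\hat z$ it gives $\langle\zeta_k,d\rangle\ge0$. A cluster point in $D$ inherits this inequality, a contradiction. □

## 2. The robust bi-level model

Write $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. As in [15], we assume throughout that:

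- $F_U$ is locally Lipschitz;
- $F_L$ and $g_j$, $j\in J$, are finite convex functions of $z$;
- each $\Omega_i$ is nonempty and sequentially compact;
- each $G_i:\mathbb R^{n_1}\times\Omega_i\to\mathbb R$ is convex in $x$ and continuous in $\nu_i$.

The follower's optimal value is

$$\varphi(x)=\inf_y\{F_L(x,y):g_j(x,y)\le0,\ j\in J\},$$

and $\Upsilon(x)$ is the set of $y$ attaining it. Put

$$\Psi_i(x)=\max_{\nu_i\in\Omega_i}G_i(x,\nu_i),\qquad\Psi=\max_{i\in I}\Psi_i,\qquad X=\{x:\Psi(x)\le0\}.$$

The robust counterpart is to minimize $F_U$ over

$$H=\{(x,y):x\in X,\ \ g_j(x,y)\le0\ (j\in J),\ \ F_L(x,y)\le\varphi(x)\}.$$

A *robust local minimizer* is a local minimizer of $F_U$ on $H$. For $\hat z=(\hat x,\hat y)\in H$ we have $\varphi(\hat x)=F_L(\hat z)$, and we set

$$I_0=\{i:\Psi_i(\hat x)=0\},\quad J_0=\{j:g_j(\hat z)=0\},\quad\Omega_i(\hat x)=\{\nu_i\in\Omega_i:G_i(\hat x,\nu_i)=\Psi_i(\hat x)\}.$$

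### Constraint qualifications

Fix convexifactors $\partial^*g_j(\hat z)$ in the sense of [9]. We use only the fact that they are nonempty. Let $A$ be the union of the convex sets

$$\partial\Psi(\hat x)\times\{0\}\ \ (\text{if }I_0\ne\emptyset),\qquad\operatorname{conv}\partial^*g_j(\hat z)\ \ (j\in J_0),\qquad\partial F_L(\hat z)-\partial\varphi(\hat x)\times\{0\}.$$

The *extended non-smooth robust constraint qualification* (RCQ) of [15] is the inclusion $A^-\subseteq T(H,\hat z)$. The point $\hat z$ is *lower-level regular* if

$$0\in\sum_{j\in J_0}\alpha_j\partial_yg_j(\hat z),\quad\alpha_j\ge0\qquad\Longrightarrow\qquad\alpha_j=0\ \ (j\in J_0).$$

## 3. Necessary condition

**Theorem 3.1.** *Let $\hat z=(\hat x,\hat y)$ be a robust local minimizer. Assume that*

(a) *$F_U$ has a bounded upper semi-regular convexifactor $\partial^*F_U(\hat z)$;*

(b) *RCQ holds at $\hat z$ and $\operatorname{cone}A$ is closed;*

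(c) *$\hat z$ is lower-level regular;*

(d) *each $\Omega_i$ is convex, and $G_i(x,\cdot)$ is concave for all $x$ in a neighbourhood of $\hat x$.*

*Then there are $\hat\nu_i\in\Omega_i(\hat x)$ and nonnegative $\tau_i,\mu_j,\lambda_0,\lambda_j$ $(i\in I,\ j\in J)$ such that*

$$\begin{aligned}0\in{}&\operatorname{conv}\partial^*F_U(\hat z)+\sum_{i\in I_0}\tau_i\,\partial_xG_i(\hat x,\hat\nu_i)\times\{0\}+\sum_{j\in J_0}\mu_j\operatorname{conv}\partial^*g_j(\hat z)\\&+\lambda_0\Big(\partial F_L(\hat z)-\Big[\partial_xF_L(\hat z)+\sum_{j\in J}\lambda_j\partial_xg_j(\hat z)\Big]\times\{0\}\Big),\end{aligned}\tag{2}$$

$$0\in\partial_yF_L(\hat z)+\sum_{j\in J}\lambda_j\partial_yg_j(\hat z),\tag{3}$$

$$\lambda_jg_j(\hat z)=0,\qquad\mu_jg_j(\hat z)=0,\qquad\tau_iG_i(\hat x,\hat\nu_i)=0\qquad(j\in J,\ i\in I).\tag{4}$$

These are the five conditions of [15, Theorem 3.1], with the point $x_2^*\in\Upsilon(\hat x)$ of that theorem equal to $\hat y$.

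*Proof.* **Step 1: separation.** The set $C=\operatorname{conv}\partial^*F_U(\hat z)$ is nonempty and compact, so $C+\operatorname{cone}A$ is closed and convex. Suppose that it misses $0$. Then some $d$ satisfies $\langle\eta+a,d\rangle<0$ for all $\eta\in C$ and $a\in\operatorname{cone}A$. Scaling $a$ gives $d\in A^-$, and taking $a=0$ gives $\max_{\eta\in C}\langle\eta,d\rangle<0$.

By RCQ there are $t_k\downarrow0$ and $d_k\to d$ with $\hat z+t_kd_k\in H$. If $\kappa$ is a local Lipschitz constant of $F_U$, then for large $k$

$$0\le\frac{F_U(\hat z+t_kd_k)-F_U(\hat z)}{t_k}\le\frac{F_U(\hat z+t_kd)-F_U(\hat z)}{t_k}+\kappa\|d_k-d\|.$$

By (a), the right side has a negative upper limit, a contradiction.

Thus $0\in C+\operatorname{cone}A$. Collecting the terms from each convex piece of $A$, we get $\tau,\mu_j,\lambda_0\ge0$ and vectors $\zeta,\xi$ with

$$0\in C+\tau(\zeta,0)+\sum_{j\in J_0}\mu_j\operatorname{conv}\partial^*g_j(\hat z)+\lambda_0\big(\partial F_L(\hat z)-(\xi,0)\big).\tag{5}$$

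If $\tau>0$, then $\Psi(\hat x)=0$ and $\zeta\in\partial\Psi(\hat x)$. If $\lambda_0>0$, then $\xi\in\partial\varphi(\hat x)$. Put $\mu_j=0$ for $j\notin J_0$.

**Step 2: the upper level.** Let $\tau>0$. Apply Lemma 1.2 to the functions $G_i(x,\nu)-\langle\zeta,x-\hat x\rangle$, indexed by the disjoint union of the $\Omega_i$. Their maximum is nonnegative and vanishes at $\hat x$. We obtain a finite convex combination with positive weights,

$$\zeta=\sum_k\theta_k\zeta^k,\qquad G_{i_k}(\hat x,\nu^k)=0,\qquad\zeta^k\in\partial_xG_{i_k}(\hat x,\nu^k).\tag{6}$$

For each index $i$ that occurs, put

$$t_i=\sum_{k:\,i_k=i}\theta_k,\qquad(\hat\nu_i,\zeta_i)=\frac1{t_i}\sum_{k:\,i_k=i}\theta_k(\nu^k,\zeta^k).$$

By (d), averaging the subgradient inequalities gives $G_i(x,\hat\nu_i)\ge\langle\zeta_i,x-\hat x\rangle$ for $x$ near $\hat x$. Since $G_i(\hat x,\hat\nu_i)\le0$, equality holds at $\hat x$. A local minimum of a convex function is global, so the inequality holds for all $x$. Hence

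$$\zeta=\sum_it_i\zeta_i,\qquad G_i(\hat x,\hat\nu_i)=0,\qquad\zeta_i\in\partial_xG_i(\hat x,\hat\nu_i).\tag{7}$$

These indices satisfy $i\in I_0$ and $\hat\nu_i\in\Omega_i(\hat x)$, and for them we put $\tau_i=\tau t_i$. For the other indices, and for all $i$ if $\tau=0$, put $\tau_i=0$ and take any $\hat\nu_i\in\Omega_i(\hat x)$.

**Step 3: the lower level.** Let $\lambda_0>0$, and put $g_0(z)=F_L(z)-F_L(\hat z)-\langle\xi,x-\hat x\rangle$. If $g_j(z)\le0$ for all $j\in J$, then

$$F_L(z)\ge\varphi(x)\ge F_L(\hat z)+\langle\xi,x-\hat x\rangle,$$

that is, $g_0(z)\ge0$. So $\max\{g_0,\dots,g_m\}$ is nonnegative and vanishes at $\hat z$. Since subdifferentials are convex, Lemma 1.2 gives nonnegative $\alpha_0$ and $\alpha_j$ $(j\in J_0)$, with sum $1$, such that

$$\alpha_0(\xi,0)\in\alpha_0\partial F_L(\hat z)+\sum_{j\in J_0}\alpha_j\partial g_j(\hat z).$$

The $y$-component of this inclusion and (c) force $\alpha_0>0$. Put $\lambda_j=\alpha_j/\alpha_0$ for $j\in J_0$, and $\lambda_j=0$ for $j\in J\setminus J_0$. The $y$-component is now (3), and the $x$-component is

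$$\xi\in\partial_xF_L(\hat z)+\sum_{j\in J}\lambda_j\partial_xg_j(\hat z).\tag{8}$$

If $\lambda_0=0$, we do not need (8). The same argument, applied to the functions $F_L(\hat x,\cdot)-F_L(\hat z)$ and $g_j(\hat x,\cdot)$ of $y$ alone, then gives (3).

Substituting (7) and (8) into (5) proves (2), and (4) holds by construction. □

**Remark 3.2.** Assumption (d) is used only to pass from (6) to (7). Under (a)–(c) alone, the conclusion therefore holds with finitely many active scenarios for each constraint in place of one.

### 3.1. An application

The theorem in [15] also requires $\Upsilon$ to be *inner semicompact* at $\hat x$: whenever $x_k\to\hat x$ and $\Upsilon(x_k)\neq\emptyset$, some choice of $y_k\in\Upsilon(x_k)$ has a convergent subsequence. Theorem 3.1 applies to problems that lack this property.

**Example 3.3.** Let $x=(a,b)\in\mathbb R^2$ and $y\in\mathbb R$. Let $F_L$ be the squared distance to the convex cone $\{(a,b,y):b,y\ge0,\ by\ge a^2\}$, and put

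$$g_1=-y,\qquad F_U=a+b+y,\qquad G_1(x,\nu)=\langle\nu,x\rangle,\qquad\Omega_1=[-1,1]\times[-1,0].$$

Take gradients as convexifactors. Then $H=\{0\}\times\mathbb R_+^2$, and $\hat z=0$ is a minimizer. Since $0\le\varphi(x)\le\|x\|^2$, we have $\partial\varphi(0)=\{0\}$. Thus $\operatorname{cone}A=\mathbb R\times\mathbb R_-^2$ and $A^-=H=T(H,0)$, and (a)–(d) hold. Conditions (2)–(4) are met by $\hat\nu_1=(-1,-1)$, $\tau_1=\mu_1=1$ and $\lambda_0=\lambda_1=0$. However, $\Upsilon(k^{-1},k^{-3})=[k,\infty)$, so $\Upsilon$ is not inner semicompact at $0$.

## 4. The concavity and closedness assumptions

In place of (d), the statement in [15] has

(d′) *each $\Omega_i$ is convex, and $G_i(x,\cdot)$ is concave for every $x\in X$.*

This is not sufficient, even with all the other hypotheses of [15].

**Example 4.1.** Let $x=(a,b)\in\mathbb R^2$, $y\in\mathbb R$, and

$$F_U=b-a,\qquad F_L=y,\qquad g_1=-y,\qquad G_1(x,\nu)=a\cos\nu+b\sin\nu,\qquad\Omega_1=[0,3\pi/2].$$

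Take gradients as convexifactors. Here $\varphi\equiv0$ and $\Upsilon\equiv\{0\}$, so $\Upsilon$ is inner semicompact and the origin is lower-level regular.

Since $\Psi(x)\ge\max\{|a|,|b|\}$, we have $X=\{0\}$ and $H=\{0\}$. The origin is thus a minimizer, and (d′) holds because $G_1(0,\cdot)\equiv0$. The set $A$ contains $(\pm1,0,0)$, $(0,\pm1,0)$ and $(0,0,\pm1)$. Hence $\operatorname{cone}A=\mathbb R^3$ is closed, $A^-=\{0\}$, and RCQ holds.

The only possible $x_2^*$ is $\hat y=0$, and the $x$-component of (2) reads

$$(1,-1)=\tau_1(\cos\hat\nu_1,\sin\hat\nu_1).$$

This requires $\cos\hat\nu_1>0>\sin\hat\nu_1$, which is impossible on $[0,3\pi/2]$.

The step of [15] that fails here is its formula (9), which would identify the convex set $\partial\Psi(0)$ with a circular arc. Such a failure of the theorem can occur only when there is no Slater point.

**Theorem 4.2.** *Theorem 3.1 remains true with* (d′) *in place of* (d)*, provided that $\Psi(\bar x)<0$ for some $\bar x$.*

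*Proof.* Only Step 2 changes. Let $\Psi(\hat x)=0$ and $\zeta\in\partial\Psi(\hat x)$. We obtain (7) by a proximal perturbation into the interior of $X$.

Because $\Psi(\bar x)<0$, the closed set $\partial\Psi(\hat x)$ does not contain $0$. After shortening $\zeta$ and enlarging $\tau$, with $\tau\zeta$ unchanged, we may assume that $s\zeta\notin\partial\Psi(\hat x)$ for $0<s<1$.

Put $\ell(x)=\langle\zeta,x-\hat x\rangle$, so that $\ell\le\Psi$. For $0<s<1$, let $x_s$ minimize the continuous coercive function $\Psi-s\ell+\|\cdot-\hat x\|^2$. The last two terms are differentiable, so

$$\zeta_s:=s\zeta-2(x_s-\hat x)\in\partial\Psi(x_s).$$

In particular $x_s\ne\hat x$. Comparing the values at $x_s$ and $\hat x$ gives

$$\ell(x_s)\le\Psi(x_s)\le s\ell(x_s)-\|x_s-\hat x\|^2.$$

Thus $0<\|x_s-\hat x\|^2\le-(1-s)\ell(x_s)$. It follows that $\ell(x_s)<0$, that $\Psi(x_s)<0$, and that $\|x_s-\hat x\|\le(1-s)\|\zeta\|$.

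So $X$ is a neighbourhood of $x_s$, and by (d′) Step 2 applies at $x_s$ to the functions $G_i-\Psi(x_s)$. It gives a convex combination $\zeta_s=\sum_{i\in I_s}t_{s,i}\zeta_{s,i}$, with $I_s\subseteq I$, and scenarios $\nu_{s,i}$ such that

$$G_i(x,\nu_{s,i})\ge\Psi(x_s)+\langle\zeta_{s,i},x-x_s\rangle\qquad\text{for all }x.$$

Each $\zeta_{s,i}$ lies in $\partial\Psi(x_s)$, so these vectors are bounded. Choose a sequence $s\uparrow1$ along which $I_s$ is constant and $(t_{s,i},\zeta_{s,i},\nu_{s,i})\to(t_i,\zeta_i,\hat\nu_i)$. Since $x_s\to\hat x$ and $\zeta_s\to\zeta$, we get $\zeta=\sum_it_i\zeta_i$ and $G_i(x,\hat\nu_i)\ge\langle\zeta_i,x-\hat x\rangle$ for all $x$. Together with $G_i(\hat x,\hat\nu_i)\le0$, this is (7). □

The closedness of $\operatorname{cone}A$ is printed in the concluding sentence of [15, Theorem 3.1], but the proof there uses it as a hypothesis, as we do. It cannot be dropped.

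**Example 4.3.** Keep the lower level of Example 4.1. Let $F_U=b$ and $G_1(x,\nu)=\langle\nu,x\rangle$, where $\Omega_1$ is the closed disc of radius $1$ centred at $(1,0)$. Then

$$H=\{(a,0,0):a\le0\}=A^-=T(H,0).$$

The origin is a minimizer, and every hypothesis except closedness holds. Condition (2) would require $(0,-1)=\tau_1\hat\nu_1$ with $\hat\nu_1\in\Omega_1$, which is impossible.

## 5. Results and conclusion

Under (a)–(d), the necessary conditions of [15] follow from separation and from Lemma 1.2, applied once at each level. Inner semicompactness, and regularity at the other lower-level solutions, are superfluous. If concavity is assumed only on the feasible set, the conditions still hold when the upper-level constraints have a Slater point, and they can fail otherwise.

## 6. Future directions

Step 3 depends on the joint convexity of the follower's data. It would be useful to have an equally direct argument when those data are convex in $y$ only. Another question is to find easily checked conditions on non-polyhedral data that imply (b).
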